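# EXISTENCE OF OPTIMAL CONTROLS BY SLIDING AVERAGES

Claude

*Autonomous unpublished manuscript*

Let a control $u$, with values in $\mathbb R^m$, and a response $x$, with values in $\mathbb R^n$, be related on an interval $I=[t_0,t_1]$ by

$$x(t)=x(t_0)+\int_{t_0}^t f(s,x(s),u(s))\,ds, \tag{1}$$

and give the pair the cost

$$C(u,x)=\int_I f_0(t,x,u)\,dt .$$

Stoddart proved that $C$ attains its minimum on a nonempty class $\Gamma$ of pairs defined by closed end and state conditions and by pointwise and integral restraints. His main assumptions are that the data are continuous, the times and initial points are bounded, $f$ is affine and of linear growth in $u$, the cost and restraints are convex in $u$, and the controls are uniformly integrable. We give a short proof of his theorem that uses no weak compactness and quotes no semicontinuity theorem. It also dispenses with his lower bounds on the cost and restraint functions, and with the countability of the pointwise restraints.

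The theorem in question is Theorem 5 of [14]. Stoddart, building on Tonelli [15] and on Lee and Markus [10], obtains a limit control from the Dunford–Pettis theorem, proves a continuity theorem for linear integrands, and then appeals to the semicontinuity theory of [13]. The shortest route previously known to us uses Mazur's theorem, as in Berkovitz [3], [4] and Eisen [7]. There one extracts a weakly convergent sequence of controls, replaces the varying responses by their limit, forms convex combinations of the controls, and extracts again to get convergence almost everywhere. Balder [1] and Balder and Hess [2] obtain such convergence from Komlós' theorem instead. Roskovec and Soudský [11] prove semicontinuity under weak convergence by averaging over partitions, with the theorems of Egorov and Lusin.

Here we average each control over a short interval of time. If a sequence of primitives converges uniformly with error $\eta_\nu$, then their difference quotients with step about $\sqrt{\eta_\nu}$ converge wherever the limit is differentiable. This remark replaces both the Dunford–Pettis theorem and Mazur's theorem, and only one selection of a subsequence is needed. A single inequality at a fixed time then yields the differential equation and all the pointwise restraints. Its integral takes care of the cost and the integral restraints.

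The closest earlier arguments are the closure proofs of Filippov [8] and Cesari [5], which use difference quotients but take the limits in the index and in the step one after the other. Serrin [12] used integral averages to prove semicontinuity, and the blow-up method of Fonseca and Müller [9] couples scale and index by a diagonal argument. Our Theorem 2 is a support inequality of a kind that goes back to Tonelli [15]; compare [6]. What we contribute is the use of one explicit sequence of steps, valid for almost all times and for all integrands at once, to carry the whole existence proof.

**2. Definitions.** We fix the following data.

(2) $J$ is a compact interval, $B\subseteq J\times\mathbb R^n$ is closed, $U\subseteq\mathbb R^m$ is closed and convex, and $D=B\times U$.

(3) $S_0$ is a compact subset, and $S_1$ a closed subset, of $\mathbb R\times\mathbb R^n$.

(4) $f_0$, the $g_k$ and the $h_j$ are *convex integrands*, that is, continuous real functions on $D$ that are convex in $u$. The $c_k$ are real numbers. The sets of indices $j$ and $k$ are arbitrary.

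(5) $f:D\to\mathbb R^n$ is continuous and affine in $u$, and $|f|\le c(1+|u|)$ for a constant $c$.

The class $\Gamma$ consists of the pairs $(u,x)$ on intervals $I=[t_0,t_1]$, $t_0\le t_1$, with $u$ measurable, that satisfy (1) with an integrable integrand, have a cost in $(-\infty,+\infty]$, and obey

$$(t_0,x(t_0))\in S_0,\qquad (t_1,x(t_1))\in S_1,\qquad (t,x(t))\in B\ \text{ for all } t\in I; \tag{6}$$

$$\text{for almost every } t\in I:\quad u(t)\in U \ \text{ and }\ h_j(t,x(t),u(t))\le0\ \text{ for all } j; \tag{7}$$

$$\int_I g_k(t,x,u)\,dt\le c_k\quad\text{for all }k. \tag{8}$$

Our standing hypothesis is Stoddart's condition of uniform integrability.

(9) For each $\varepsilon>0$ there is $\lambda>0$ such that $\int_M|u|\,dt<\varepsilon$ whenever $(u,x)\in\Gamma$ and $M\subseteq I$ has measure less than $\lambda$.

This setting contains that of [14]. There $S_i$ is the graph of a Hausdorff continuous map $G_i$ on a compact interval, with closed values, which are compact for $i=0$. The graph is closed, since a limit $(t,x)$ of its points has $\operatorname{dist}(x,G_i(t))=0$. For $i=0$ it is also bounded, since $G_0$ is locally bounded. Moreover, each component of $f$ is assumed in [14] to lie between two functions $p+u\cdot q$ with $p,q$ bounded, which gives the bound in (5).

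We use only the following standard facts: the Arzelà–Ascoli theorem; Fubini's theorem and Fatou's lemma for nonnegative functions; the fact that an absolutely continuous function is differentiable almost everywhere and is an integral of its derivative; and the strict separation of a closed convex set in Euclidean space from a point outside it. By the last of these, the mean of an integrable function with values in $U$ lies in $U$.

**3. A compactness theorem for averages.** Given pairs $(u_\nu,x_\nu)\in\Gamma$ on intervals $I_\nu=[t_0^\nu,t_1^\nu]$, put $\rho_\nu=1+|u_\nu|$ on $I_\nu$. Extend $u_\nu$ and $\rho_\nu$ to the real line by zero, and extend $x_\nu$ continuously by constants. Given numbers $\delta_\nu>0$, write

$$A_\nu F(t)=\frac1{\delta_\nu}\int_t^{t+\delta_\nu}F(s)\,ds .$$

**THEOREM 1.** *Every sequence in $\Gamma$ has a subsequence $(u_\nu,x_\nu)$ for which there are an interval $I=[t_0,t_1]$, an absolutely continuous function $x$, integrable functions $u$ and $\rho$, and positive numbers $\delta_\nu\to0$ such that*

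(a) *$t_0^\nu\to t_0$, $t_1^\nu\to t_1$, and $x_\nu\to x$ uniformly;*

(b) *$\int_{I_\nu}\rho_\nu\,dt\to\int_I\rho\,dt$;*

(c) *$A_\nu x_\nu'(t)\to x'(t)$, $A_\nu u_\nu(t)\to u(t)$ and $A_\nu\rho_\nu(t)\to\rho(t)$ for almost every $t$.*

*Proof.* Let

$$X_\nu(t)=\Big(x_\nu(t),\ \int_{-\infty}^t u_\nu\,ds,\ \int_{-\infty}^t\rho_\nu\,ds\Big).$$

By (5), $|X_\nu'|\le(c+2)\rho_\nu$ almost everywhere. So, by (9), the $X_\nu$ satisfy the $\varepsilon$–$\delta$ definition of absolute continuity uniformly in $\nu$. They are constant on each side of $J$, and their values at $t_0^\nu$ are bounded because $S_0$ is compact. The Arzelà–Ascoli theorem gives a subsequence along which the end points converge and $X_\nu$ tends uniformly to some $X=(x,y,w)$. The $\varepsilon$–$\delta$ condition passes to the limit, so $X$ is absolutely continuous.

Put $u=y'$ and $\rho=w'$. Then (a) holds, and so does (b), since $\int_{I_\nu}\rho_\nu\,dt\to w(t_1)-w(t_0)$. Now choose

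$$\delta_\nu=\big(\sup|X_\nu-X|\big)^{1/2}+1/\nu .$$

Since $|X_\nu-X|\le\delta_\nu^2$, we have

$$\left|A_\nu X_\nu'(t)-\frac{X(t+\delta_\nu)-X(t)}{\delta_\nu}\right|\le2\delta_\nu .$$

Hence (c) holds wherever $X$ is differentiable. ∎

We keep this subsequence and its limit through §5. Every $t\in I$ is a limit of points of $I_\nu$. So, by (a), the graphs of the $x_\nu$ over $I_\nu$ and of $x$ over $I$ lie in one compact set $K\subseteq B$.

Call $t$ *regular* if $t_0<t<t_1$ and the limits in (c) hold at $t$. Almost every point of $I$ is regular. At such a point $[t,t+\delta_\nu]\subseteq I_\nu$ for large $\nu$. Thus $A_\nu u_\nu(t)\in U$, and therefore $u(t)\in U$.

**4. Support planes and semicontinuity.** Write $z$ for a point $(t,x)$ of $B$.

**THEOREM 2.** *Let $\phi$ be a convex integrand, $(z,a)\in D$, and $\varepsilon>0$. There are a vector $p$ and a neighbourhood $N$ of $z$ in $B$ such that*

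$$\phi(z',v)\ge\phi(z,a)+p\cdot(v-a)-2\varepsilon\,(1+|v-a|)\qquad(z'\in N,\ v\in U). \tag{10}$$

*Proof.* Strictly separate the point $(a,\phi(z,a)-\varepsilon)$ from the closed convex epigraph of $\phi(z,\cdot)$. The hyperplane is not vertical, because $(a,\phi(z,a))$ is in the epigraph. So there is $p$ for which

$$\psi(z',v)=\phi(z',v)-\phi(z,a)-p\cdot(v-a)$$

satisfies $\psi(z,\cdot)>-\varepsilon$ on $U$. Also $\psi(z,a)=0$. Let $V$ be the compact set $\{v\in U:|v-a|\le1\}$. By continuity, for all $z'$ in some neighbourhood $N$ of $z$ we have $\psi(z',\cdot)>-\varepsilon$ on $V$ and $\psi(z',a)<\varepsilon$.

Given $v\in U$, put $r=1+|v-a|$. Then $a+(v-a)/r\in V$, and convexity gives

$$\psi(z',v)\ge r\,\psi\Big(z',a+\frac{v-a}{r}\Big)-(r-1)\,\psi(z',a)\ge-2\varepsilon r .\qquad∎$$

Fixing $a$ and $\varepsilon$, and covering $K$ by finitely many such neighbourhoods, we obtain a constant $b$, depending on $\phi$, with

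$$\phi(z,v)\ge-b\,(1+|v|)\qquad(z\in K,\ v\in U). \tag{11}$$

This is why no lower bounds were assumed in (4).

For a convex integrand $\phi$, let $\phi_\nu(t)=\phi(t,x_\nu(t),u_\nu(t))$ on $I_\nu$, extended by zero, and let $\phi_*(t)=\phi(t,x(t),u(t))$ on $I$. By (11), all these functions have integrals in $(-\infty,+\infty]$.

**THEOREM 3.** *For every convex integrand $\phi$,*

$$\phi_*(t)\le\liminf A_\nu\phi_\nu(t)\quad\text{at every regular point } t, \tag{12}$$

*and*

$$\int_I\phi_*\,dt\le\liminf\int_{I_\nu}\phi_\nu\,dt . \tag{13}$$

*Proof.* Let $t$ be regular, and apply Theorem 2 with $z=(t,x(t))$ and $a=u(t)$. By (a), for large $\nu$ we have $(s,x_\nu(s))\in N$ for all $s\in[t,t+\delta_\nu]$. Put $z'=(s,x_\nu(s))$ and $v=u_\nu(s)$ in (10), and average over $s$. Since $1+|v-a|\le(1+|a|)(1+|v|)$, this gives

$$A_\nu\phi_\nu(t)\ge\phi_*(t)+p\cdot\big(A_\nu u_\nu(t)-a\big)-2\varepsilon(1+|a|)\,A_\nu\rho_\nu(t).$$

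By (c), the right side tends to $\phi_*(t)-2\varepsilon(1+|a|)\rho(t)$. Letting $\varepsilon\to0$ proves (12).

By (11), the function $F_\nu=\phi_\nu+b\rho_\nu$ is nonnegative. By Fubini's theorem, $A_\nu F_\nu$ and $F_\nu$ have the same integral over the real line. Hence (12), (c) and Fatou's lemma give

$$\int_I(\phi_*+b\rho)\,dt\le\int_I\liminf A_\nu F_\nu\,dt\le\liminf\int_{I_\nu}(\phi_\nu+b\rho_\nu)\,dt .$$

The terms containing $b$ cancel by (b), leaving (13). ∎

**5. Closure of the class.**

**THEOREM 4.** *The pair $(u,x)$ of Theorem 1, restricted to $I$, belongs to $\Gamma$.*

*Proof.* Condition (6) follows from (a), since $S_0$, $S_1$ and $B$ are closed.

Let $t$ be regular. We have seen that $u(t)\in U$. Taking $\phi=h_j$ in (12) gives $h_j(t,x(t),u(t))\le0$ for every $j$, so (7) holds.

Each component of $f$ and of $-f$ is a convex integrand, so (12) applies to both. Together with (c), this gives

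$$f(t,x(t),u(t))=\lim A_\nu x_\nu'(t)=x'(t).$$

As $x$ is absolutely continuous, (1) follows.

Finally, (13) with $\phi=g_k$ gives (8), and the cost is defined by (11). ∎

**6. The existence theorem.**

**THEOREM 5.** *Assume (2)–(5) and (9). If $\Gamma$ is nonempty, then $C$ attains its infimum on $\Gamma$.*

*Proof.* Apply Theorem 1 to a sequence in $\Gamma$ whose costs tend to $\inf_\Gamma C$. The limit pair $(u,x)$ lies in $\Gamma$ by Theorem 4, and (13) with $\phi=f_0$ gives $C(u,x)\le\inf_\Gamma C$. ∎

**7. Growth conditions and unbounded intervals.** Two supplements in [14, §§7–8] follow from Theorem 5 by the reductions given there, which we recall. We may suppose that some pair has finite cost $C_1$, since otherwise every pair is optimal. Adjoining the restraint $C\le C_1$, which has the form (8), then changes neither the infimum nor the optimal pairs.

First, (9) may be replaced by the assumption that $f_0$ or some $g_k$ is at least $\Psi(u)$, where $\Psi$ is bounded below and $\Psi(u)/|u|\to\infty$ as $|u|\to\infty$. Call that integrand $g$. For each $\varepsilon>0$ there is $R$ with $|u|\le R+\varepsilon(g-\inf\Psi)$ on $D$. The function $g-\inf\Psi$ is nonnegative and its integrals are bounded on the restricted class, so (9) holds on that class.

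Second, with (9) retained, $J$ may be a half-line $[T_0,\infty)$ if $f_0\ge\alpha$ for a constant $\alpha>0$. On the restricted class we then have $t_1\le t_0+C_1/\alpha$. Since $S_0$ is compact, $J$ can be cut down to a compact interval.
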